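# The Trade-off Between Stability and Accuracy in Query-Dependent Thinning of Point Data

Claude

*Autonomous unpublished manuscript*

A map that can draw only $K$ records per cell must sample the records that match the user's query. The sample should reflect where the data lies, and it should not flicker when the query changes slightly. Fixed random priorities never hide a matching record when a filter is tightened, but they misstate local counts by about $\sqrt K$. Stratified samples are far more accurate, but they must be rebalanced as the query changes.

This paper determines the trade-off for point data and stateless rules, whose output depends only on the dataset, the query and a random seed. A rule has *flicker* $\delta$ if removing one record from a query hides, in expectation, at most $\delta K/m$ other records in any cell with $m$ matching records. Fix a non-integer $\delta>0$ and let $h=\lceil\delta\rceil$. Up to factors polylogarithmic in $K$, the best worst-case root-mean-square error in the plane is $K^{1/(2h)}$ for counts in subcells, and $K^{1/(4-2^{2-h})}$ for counts in randomly translated convex windows. The exponent therefore jumps at each integer and is constant in between. The upper bounds are attained by zoom-consistent rules, which may show slightly fewer than $K$ records in a crowded cell. Corresponding bounds hold in every fixed dimension $d\ge2$.

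**Categories and Subject Descriptors:** H.2.4 [Database Management]: Systems

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** spatial sampling, maps, coordinated sampling, discrepancy, lower bounds

## 1. INTRODUCTION

Interactive maps are a common way to explore large tables. Users zoom and pan, and they also drag sliders that restrict the table by date or price. Since a browser can draw only a few hundred records per cell, the server must keep deciding which matching records to show.

Das Sarma et al. [2013] formalized this decision as *thinning*: each cell shows at most $K$ records, and zooming in never hides a visible record. For points, their algorithm Rand gives every record a random priority and shows the top $K$ in each cell. They left two matters for future work: thinning that depends on a query, and thinning that respects spatial density. Taken together, these give two requirements:

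- **Stability:** When one record stops matching the query, other visible records should rarely disappear.
- **Accuracy:** The number of records shown in a part of a cell should be proportional to the number of matching records there.

Rand, applied to the matching records, is perfectly stable but has the $\sqrt K$ error of a simple random sample. Stratification reduces the error by imposing quotas, and these quotas move with the query. We ask how much accuracy a given amount of instability can buy. We consider *stateless* rules, so that two users who issue the same query see the same map, however they arrived at it.

We measure instability by *flicker*, which is roughly the number of still-matching records that vanish per visible record filtered out, when records leave the query one at a time. Table I gives the answer for planar point data.

**Table I. Optimal worst-case root-mean-square error for fixed flicker, up to factors polylogarithmic in $K$.**

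| Flicker $\delta$ | $[0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(h-1,h)$ |
|---|---|---|---|---|---|
| Subcells | $K^{1/2}$ | $K^{1/4}$ | $K^{1/6}$ | $K^{1/8}$ | $K^{1/(2h)}$ |
| Randomly translated convex windows | $K^{1/2}$ | $K^{1/3}$ | $K^{2/7}$ | $K^{4/15}$ | $K^{1/(4-2^{2-h})}$ |

We make three contributions. First, we give a sampler for ordered records in which each level of stratification costs only one unit of flicker, up to an arbitrarily small excess, although the strata adapt to the query.

Second, we combine such samplers into zoom-consistent rules that attain Table I for every point dataset. The bounds do not depend on the number of records or zoom levels. A crowded cell may fall short of $K$ records, and this shortfall is counted in the error.

Third, we prove matching lower bounds for all stateless rules, with no assumption of fairness or efficiency. In particular, no fixed flicker below one allows more than a constant-factor improvement on the worst-case error of Rand.

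Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Sections 4 and 5 construct the rules, Section 6 proves the lower bound, and Section 7 concludes.

## 2. RELATED WORK

Our spatial model and the algorithm Rand come from Das Sarma et al. [2013]. Similar consistency requirements for map labels appear in [Been et al. 2006]. Sharing random priorities among subsets is also the basis of min-wise sampling [Broder 1997] and of permanent random numbers in surveys.

Accuracy without stability is well understood. Cohen et al. [2011] draw samples with error below one on every node of a hierarchy. Stratification along a recursive spatial order is used by Stevens and Olsen [2004] and analyzed for the Hilbert curve by He and Owen [2016]. For balls and rotated boxes in dimension $d$, error of order $K^{1/2-1/(2d)}$ is unavoidable [Beck 1987].

The closest question was studied by Grafström and Matei [2018], who propose and evaluate ways to coordinate spatially balanced survey samples. Smirnov and Vershynin [2026] show that changing a small part of a random sample greatly lowers its discrepancy. Their result bounds the size of a repair, whereas flicker measures how fast the repair changes with the input.

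Correlated rounding couples samples with prescribed sizes and inclusion probabilities. Logarithmic stretch was obtained in [Chen et al. 2017; Naor et al. 2025], and constant stretch in [Anari et al. 2026]. Gupta et al. [2022] maintain low discrepancy under updates with bounded recourse, using algorithms that keep state. Flicker is a one-sided relative of the sensitivity studied by Varma and Yoshida [2021]. We know of no earlier work that determines the optimal error exponent as a function of stability.

We borrow several tools. Random heights come from skip lists [Pugh 1990]; see also the history-independent partitions of Bender et al. [2024]. Our merge is a randomized divisor method [Balinski and Young 1982], made unbiased by the standard device of viewing a point process from one of its points. The lower bound uses the discrete Skorohod isometry (see [Privault 2008]) and Beck's Fourier method.

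## 3. DEFINITIONS

### 3.1. Geographical data and queries

Fix a dimension $d\ge2$; maps have $d=2$. A *spatial tree* recursively divides the unit cube into $2^d$ equal *cells*, down to some finest zoom level. A *geoset* $G$ is a finite set of point records, each located at the center of a finest cell. Records may share a location. A *query* is any subset $S\subseteq G$. We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$.

*Definition 3.1 (Thinning Rule).* A thinning rule for $G$ assigns a set $\mathrm{Vis}(S,c)\subseteq S\cap c$ to every query $S$ and cell $c$, subject to two constraints:

1. **Visibility:** $|\mathrm{Vis}(S,c)|\le K$.
2. **Zoom Consistency:** $\mathrm{Vis}(S,c)\cap c'\subseteq \mathrm{Vis}(S,c')$ for every subcell $c'$ of $c$.

The rule may depend on $G$ and on a random seed, which is drawn once and shared by all queries.

### 3.2. The query-dependent thinning problem

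*Definition 3.2 (Flicker).* A rule has flicker at most $\delta$ if, for every query $S$, record $x\in S$ and cell $c$ with $m=|S\cap c|\ge1$,
$$\mathbb E\,\big|\mathrm{Vis}(S,c)\setminus(\mathrm{Vis}(S-x,c)+x)\big|\le \delta K/m .$$

*Definition 3.3 (Error).* For a query $S$, a cell $c$ with $m=|S\cap c|$, and a set $X$, let
$$e_{S,c}(X)=|\mathrm{Vis}(S,c)\cap X|-\min(1,K/m)\,|S\cap c\cap X|,$$
with value zero if $m=0$. The error of a rule is the supremum of $(\mathbb E\,e_{S,c}(X)^2)^{1/2}$ over all $S$, $c$ and *test sets* $X$. We consider two kinds:

1. **Cell error:** $X$ is $c$ or a subcell of $c$.
2. **Window error:** $X=c\cap(W+z)$, where $W\subseteq\mathbb R^d$ is closed and convex and $z$ is uniform in $c$. The expectation is also over $z$.

In both cases $c$ itself is a test set, so a rule with small error nearly fills every crowded cell.

*Example 3.4.* Let $K=20$, and suppose each quadrant of a cell has 100 matching records. Rand shows about $5\pm2$ per quadrant. A rule with quotas can show exactly five. As records in the first quadrant are filtered out, its quota must eventually drop to four. The record whose removal triggers the drop is usually invisible, so some matching record has to vanish.

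**PROBLEM 3.1 (QUERY-DEPENDENT THINNING).** *Given $G$, $K$ and $\delta$, find a rule of flicker at most $\delta$ whose error is as small as possible.*

### 3.3. Outline of the solution

Let $K\ge2$, let $h$ be an integer with $1\le h\le\log_2K$, and let $0<\eta\le1/2$. Fix one of the two error measures. Put $\kappa=1$ for cell error and $\kappa=1/d$ for window error, and define
$$V=K^{1/(1+\kappa+\dots+\kappa^{h-1})}.$$
Constants may depend on $d$. The notation $\tilde O$ hides a factor $(\log K/\eta)^{O(1)}$.

**THEOREM 3.5 (TRADE-OFF).**

*(a) Every geoset of points has a rule with flicker at most $h-1+\eta$ and error $\tilde O(\sqrt V)$. For $h=1$ the flicker can be zero.*

*(b) There is a geoset of $\tilde O(K)$ points on which every rule with flicker at most $h-\eta$ has error at least $(\eta/h)^{O(1)}\sqrt V$.*

Table I is the case $d=2$ with $h$ and $\eta$ fixed. Letting $h$ grow gives the cost of nearly optimal accuracy.

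**COROLLARY 3.6.** *For worst-case geosets, the flicker necessary and sufficient for polylogarithmic cell error is $\Theta(\log K/\log\log K)$. For window error $K^{1/2-1/(2d)}(\log K)^{O(1)}$, it is $(1+o(1))\log_d\log K$.*

PROOF. Take $\eta=1/2$. For cells, $V=K^{1/h}$ is polylogarithmic exactly when $h=\Omega(\log K/\log\log K)$. For windows, $V=K^{1-1/d+\Theta(d^{-h})}$, and the extra factor is polylogarithmic exactly when $d^h=\Omega(\log K/\log\log K)$. □

Both parts of the theorem use the decreasing sequence
$$N_h=1,\qquad N_{i-1}=V N_i^{\kappa}\quad(1\le i\le h),\qquad\text{so that } N_0=K. \tag{1}$$
The algorithm stratifies a cell at $h-1$ levels, with roughly $N_i$ blocks at level $i$. The lower bound shows that error well below $\sqrt V$ costs almost a full unit of flicker at each of $h$ disjoint scales.

## 4. THINNING AT A SINGLE RATE

Rand has flicker zero, since removing a record cannot worsen another record's rank. Its error is at most $\sqrt K/2$. This proves Theorem 3.5(a) for $h=1$.

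In Sections 4 and 5, let $j=h-1\ge1$ and set
$$L=C\log K,\quad \beta=\frac{\eta}{100j^2},\quad \varepsilon=\frac{\eta\beta}{10},\quad b=(L/\varepsilon)^{14},\quad a_i=\frac{bK}{N_i}\ \ (1\le i\le j),$$
where $C$ is a large constant. We may assume that $K$ is large and that the $\tilde O(1)$ factors below are at most $K^{1/4}$; otherwise Rand already meets the bound. *With high probability* means with failure probability at most $K^{-C'}$, where $C'\ge10$ can be made as large as needed by increasing $C$.

### 4.1. Ordering and merging records

Order the records along the Hilbert curve, breaking ties by identifier. Every cell is then an interval of the order, and consecutive cells of the same zoom level are adjacent. A set *splits* a run of records if it contains some but not all of them.

**LEMMA 4.1 (SPLIT RUNS).** *Cut any set of records in a cell $c$ into $N$ consecutive runs. A test set splits $O(N^{1-\kappa})$ of them in expectation.*

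PROOF. A subcell splits at most two runs. For windows, scale $c$ to side one. By the two properties of the order, finest cells that are $k$ positions apart lie within $O(k^{1/d})$ cell widths. Hence the diameters $D_r$ of the runs satisfy $\sum_r D_r^d=O(1)$, and so $\sum_r D_r=O(N^{1-1/d})$.

Run $r$ is split only if its first record lies within $D_r$ of $\partial W+z$. This has probability $O(D_r)$, because the $D_r$-neighborhood of the boundary of a convex set occupies volume $O(D_r)$ in a unit cube. □

A *fair merge* interleaves $g$ nonempty lists of lengths $n_1,\dots,n_g$, with total length $n$, as follows. Choose a *leader*, list $v$ being chosen with probability $n_v/n$. Give the leader phase $\varphi_v=0$, and give the other lists independent uniform phases in $[0,1)$. Assign the entries of list $v$ the times $(k+\varphi_v)/n_v$ for $k=0,\dots,n_v-1$, and sort by time.

Let $t_v(\theta)$ count the times of list $v$ that are at most $\theta$. Then $|t_v(\theta)-n_v\theta|\le1$ on $[0,1]$.

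**LEMMA 4.2 (FAIR MERGE).** *Let $q_v$ be the contribution of list $v$ to the first $q$ merged entries.*

1. *$\mathbb E\,q_v=qn_v/n$.*
2. *For weights $w_v\in[0,1]$, the sum $\xi=\sum_v w_v(q_v-qn_v/n)$ satisfies $\Pr[|\xi|>2+2t\sqrt g]\le4e^{-2t^2}$ for all $t>0$. In particular, $\mathbb E\,\xi^2=O(g)$.*
3. *$|q_v/n_v-q/n|\le 1/n_v+g/n$.*
4. *If another interleaving with at least $q$ entries has $\sum_v|t_v(\theta)-t'_v(\theta)|\le k$ for all $\theta$, then $\sum_v|q_v-q'_v|\le2k$.*

PROOF. (1) Give all lists uniform phases and regard the $n$ times as points on a circle. Choose one point uniformly and rotate it to zero. Its list is $v$ with probability $n_v/n$, and the other phases remain independent and uniform, so this generates a fair merge. The point $k$ places after the chosen one is also uniform among the $n$ points. Hence each position belongs to list $v$ with probability $n_v/n$.

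(2) The case $q=n$ is trivial. Otherwise put $\theta=q/n$, $y_v=t_v(\theta)-n_v\theta$ and $\bar w=\sum_v w_vn_v/n$. Then $\xi=\sum_v(w_v-\bar w)q_v$. Both $(q_v)$ and $(t_v(\theta))$ describe prefixes of the merged list, so $\sum_v|q_v-t_v(\theta)|=|\sum_vy_v|$. Therefore
$$|\xi|\le\Big|\sum_v(w_v-\bar w)y_v\Big|+\Big|\sum_vy_v\Big|.$$
Given the leader, the other $y_v$ are independent and centered, and each lies in an interval of length one. Apply Hoeffding's inequality to both sums.

(3) For $q>0$, let $\theta$ be the $q$th time. Then $|q_v-n_v\theta|\le1$ and $|q-n\theta|\le g$.

(4) At that time $\theta$, the vector $(t'_v(\theta))$ is within $k$ of $(q_v)$. Moving to the prefix of length $q$ changes it by at most $k$ more. □

### 4.2. The sampling algorithm

Algorithm 1 is tuned to a rate $\rho\in(0,1]$ and can sample any fraction $f\le\rho$. Put
$$\pi=\min(1,K\rho),\qquad \nu=\rho/\pi,\qquad \mu=f/\pi\le\nu,\qquad \gamma_i=\nu/a_i.$$
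Note that $1/K\le\nu\le1$ and $\gamma_i\ge K^{-3}$.

The seed gives each record the following independent values: a *coin* that succeeds with probability $\pi$; a *height* in $\{0,\dots,j\}$ that is at least $i$ with probability $\gamma_i$; and a uniform *key* and *phase* in $[0,1)$ for each level. A dummy record has phases too.

**Algorithm 1** Sampling at a single rate.

*Input:* A set $R$ of records and a fraction $f\le\rho$. *Output:* $P_f(R)\subseteq R$.

1. Let the *pool* $Q$ consist of the records of $R$ whose coins succeed.
2. For each level $i$, cut $Q$ into *blocks* just before every record of height at least $i$. The block starting at that record takes the record's level-$i$ phase. The block before the first cut takes the dummy's phase. Ignore empty blocks.
3. List each level-1 block in order of level-1 keys.
4. For $i=2,\dots,j$, list each level-$i$ block by a fair merge of its children, the level-$(i-1)$ blocks inside it. The leader is the child containing the least level-$i$ key. The other children use their own phases.
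5. From each level-$j$ block $B$, of size $n_B$ and phase $\varphi_B$, output the first $\lfloor\mu n_B+\varphi_B\rfloor$ records.

The output increases with $f$. It meets every block $B$ in a prefix of that block's list, whose length $q_B$ we call the *quota*. Given the pool and the heights, $q_B$ is independent of the randomness that orders $B$. Lemma 4.2(1), applied from the top down, gives $\mathbb E\,q_B=\mu n_B$. Thus each pool record is output with probability $\mu$, and each record of $R$ with probability exactly $f$.

Call a stretch of the pool *regular* if, for every $i$, each run of $s$ records in it contains at most $L(1+s\gamma_i)$ records of height at least $i$, and at least one when $s\ge L/\gamma_i$. By Chernoff and union bounds, any fixed stretch of $K^{O(1)}$ records is regular with high probability.

**LEMMA 4.3 (BLOCK SIZES).** *Suppose a stretch is regular after being extended by $K^4$ records on each side, or to the ends of the pool. Within the level-$j$ blocks that meet the original stretch:*

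1. *A level-$i$ block has $O(L/\gamma_i)$ records and contains $O(L^2a_i/a_k)$ blocks of level $k\le i$.*
2. *A level-1 block $B$ has $|q_B-\mu n_B|=O(L^3)$.*

*The bounds remain true after one record of any height is inserted.*

PROOF. Part 1 follows directly from regularity. For part 2, let $n_i$ and $g_i$ be the size and number of children of the level-$i$ block containing $B$. By Lemma 4.2(3) and Step 5,
$$|q_B-\mu n_1|\le n_1\Big(\sum_{i=1}^j\frac1{n_i}+\sum_{i=2}^j\frac{g_i}{n_i}\Big).$$
Since $g_i\le2+L(1+n_i\gamma_1)$ and $n_1\gamma_1=O(L)$, each level contributes $O(L^2)$. An inserted record adds at most one record and one cut to any run. □

### 4.3. Accuracy

**LEMMA 4.4.** *Suppose $\rho\,|R\cap c|\le2K/\beta$, and let $\xi(X)=|P_f(R)\cap X|-f|R\cap X|$. For every test set $X$ of $c$, we have $\mathbb E\,\xi(X)^2=\tilde O(V)$. Moreover, $|\xi(c)|=\tilde O(\sqrt V)$ with high probability.*

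PROOF. Let $w_B=|B\cap X|/n_B$. For a level-1 block put $\xi_B=|P_f(R)\cap B\cap X|-w_Bq_B$. For a higher block put $\xi_B=\sum_v w_v(q_v-q_Bn_v/n_B)$, summing over its children. These terms telescope:
$$\xi(X)=\mu\big(|Q\cap X|-\pi|R\cap X|\big)+\sum_{B\text{ of level }j}w_B(q_B-\mu n_B)+\sum_B\xi_B. \tag{2}$$
Reveal $X$, the pool, the heights, the top phases, and then the lists from the top down. Each summand has mean zero given what precedes it, so the summands are orthogonal. Also, $\xi_B=0$ unless $X$ splits $B$.

The first term vanishes if $\pi=1$. Otherwise its variance is at most $\rho|R\cap c|/K=\tilde O(1)$.

With high probability, $|Q\cap c|=\tilde O(K/\nu)$ and Lemma 4.3 applies to $Q\cap c$. The opposite event contributes $O(1)$ to $\mathbb E\,\xi(X)^2$ by Cauchy–Schwarz, because $|\xi(X)|\le|Q\cap c|+2K/\beta$ has fourth moment $K^{O(1)}$.

On the good event, $\tilde O(N_i)$ blocks of level $i$ meet $c$. The second term of (2) therefore has variance $\tilde O(N_j)=\tilde O(V)$. Each split block of level $i$ has $\mathbb E\,\xi_B^2=\tilde O(N_{i-1}/N_i)$. For $i\ge2$ this follows from Lemmas 4.2(2) and 4.3. For $i=1$, the hypergeometric variance gives $\mathbb E\,\xi_B^2\le\mu n_B=O(La_1)$.

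At most two blocks per level straddle the ends of $c$. By Lemma 4.1 and (1), level $i$ thus contributes
$$\tilde O\big(N_i^{1-\kappa}\cdot N_{i-1}/N_i\big)=\tilde O(V).$$

For the tail bound take $X=c$, which splits at most two blocks per level. Apply Bernstein's inequality to the first term of (2), Hoeffding's inequality to the second, and Lemma 4.2(2) to split blocks of level at least two. At level one, use Hoeffding's inequality for sampling without replacement, with $q_B=\tilde O(a_1)$ from Lemma 4.3. Since $N_{i-1}/N_i\le V$, each of these $O(j)$ terms is $\tilde O(\sqrt V)$ with high probability. □

### 4.4. Stability

**LEMMA 4.5.** *For every $R$, $x\in R$ and $f\le\rho$,*
$$\mathbb E\,\big|P_f(R)\setminus(P_f(R-x)+x)\big|\le jf+\varepsilon\rho .$$

PROOF. Nothing changes unless $x$ is in the pool, which has probability $\pi$. Condition on a pool containing $x$. It suffices to bound the expected loss by $j\mu+\varepsilon\nu$. We first lower the height of $x$ to zero, and then delete $x$.

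— **Lowering the height.** A step from height $i$ to $i-1$ is needed with probability $\gamma_i$. It joins two level-$i$ blocks, the first possibly empty, into one block $B$.

If $i=j$, nothing changes outside $B$. If $i<j$, the parent keeps its quota and its other children keep their times. The combined counting function of the two blocks changes by at most three. By Lemma 4.2(4), $O(1)$ records change outside $B$.

Inside $B$, suppose the other heights are regular around $x$, so that Lemma 4.3 applies before and after the step. Compare both outputs with the set $H$ of records whose level-1 key is at most $\mu$. In a level-1 block $v$, the output and $H$ are prefixes of the same list. They differ in $\big|q_v-|H\cap v|\big|$ records, which has expectation
$$O(L^3)+\sqrt{\mu n_v}=O(L^3\sqrt{a_1}).$$
There are $O(L^2a_i/a_1)$ such blocks in $B$, so the expected change is $O(L^5a_i/\sqrt{a_1})$. Irregular heights contribute $O(1)$, since $\mathbb E\,n_B^2=O(\gamma_i^{-2})=K^{O(1)}$.

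Multiplying by $\gamma_i=\nu/a_i$ and summing over $i$ gives $O(L^6\nu/\sqrt b)$.

— **Deleting a record of height zero.** Let $B_1\subseteq\dots\subseteq B_j$ be the blocks containing $x$, with sizes $n_i$ and quotas $q_i$. Deletion replaces $B_i$ by $B_i-x$ and leaves all other blocks intact.

Let $\ell_i$ count the records other than $x$ that are among the first $q_i$ of $B_i$ but not among the first $q_i$ of $B_i-x$. Then $\ell_1=0$, and $\ell_i=0$ whenever $q_i=n_i$. The total loss is at most $\ell_j$ plus the decrease in the top quota. That decrease has expectation $\mu$.

For $i\ge2$ and $q_i<n_i$, let $q_v$ and $q'_v$ be the contributions of child $v$ to the first $q_i$ entries before and after deletion. Put $T_i=\sum_v\max(0,q_v-q'_v)$, and put $T_i=0$ if $q_i=n_i$. Then
$$\ell_i\le\ell_{i-1}+T_i .$$

Condition on the heights and on $q_i<n_i$. Let $F$ be the event that $x$ does not have the least level-$i$ key in $B_i$. On $F$ the leader is unchanged, and only the times of $B_{i-1}$ move, to later values. Hence $T_i=q_v-q'_v$ for $v=B_{i-1}$. Conditional on $F$, the new merge is a fair merge. For $n_i\ge2$, Lemma 4.2(1) gives
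$$\mathbb E[T_i\mathbf 1_F]\le\frac{q_in_{i-1}}{n_i}-\Big(1-\frac1{n_i}\Big)\frac{q_i(n_{i-1}-1)}{n_i-1}=\frac{q_i}{n_i}.$$
For $n_i=1$ the event $F$ is empty. Averaging over $q_i$ gives at most $\mu$.

The complement of $F$ has probability $1/n_i$. On it, at most two counting functions change, each by at most three, so $T_i\le\min(q_i,O(1))$. Also, $T_i=0$ if $B_i$ has only one child.

Put $s=\sqrt b/\nu$. The case $n_i>s$ contributes $O(1/s)$. If $n_i\le s$ and $B_i$ has several children, some record of positive height lies within $s$ positions of $x$. This has probability at most $2s\gamma_1\le2/\sqrt b$, and its conditional contribution is at most $\mathbb E\,q_i/n_i\le\nu$. Thus $\mathbb E\,T_i\le\mu+O(\nu/\sqrt b)$.

The two stages together lose at most $j\mu+O(L^6\nu/\sqrt b)\le j\mu+\varepsilon\nu$ records in expectation. □

## 5. THINNING AT ALL ZOOM LEVELS

Different cells need different sampling rates, and zoom consistency requires the samples to be nested. We therefore run independent copies of Algorithm 1 in *layers*, each applied to the records not yet selected.

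### 5.1. Nested samples

Choose $0=\Lambda_0<\Lambda_1<\dots<\Lambda_T=1$ so that $\Lambda_1\le1/|G|$ and the values double from $\Lambda_1$ up to $\Lambda_{T-1}=\beta$. Layer $t$ is tuned to the rate $\rho_t=(\Lambda_t-\Lambda_{t-1})/(1-\Lambda_{t-1})$. Set $A_0(S)=\emptyset$. For $\Lambda_{t-1}<\lambda\le\Lambda_t$, define
$$A_\lambda(S)=A_{\Lambda_{t-1}}(S)\cup P^{(t)}_f\big(S\setminus A_{\Lambda_{t-1}}(S)\big),\qquad f=\frac{\lambda-\Lambda_{t-1}}{1-\Lambda_{t-1}}.$$
These sets increase with $\lambda$, and $A_1(S)=S$. Each record of $S$ belongs to $A_\lambda(S)$ with probability exactly $\lambda$.

For $\lambda\ge\Lambda_1$, let $f_u$ be the fraction used by layer $u$. Summing over the layers used, we have
$$\sum_u f_u\le\frac{\lambda}{1-\beta},\qquad \sum_u\rho_u\le\frac{2\lambda}{\beta},\qquad \sum_{u<T}\rho_u\le2\beta. \tag{3}$$

**LEMMA 5.1 (ACCURACY).** *There is a number $\Gamma=\tilde O(\sqrt V)$ with the following property. Let $m=|S\cap c|>K$ and $\Lambda_1\le\lambda\le K/m$. For every test set $X$, the quantity $|A_\lambda(S)\cap X|-\lambda|S\cap X|$ has root mean square at most $\Gamma$. For $X=c$, its absolute value is at most $\Gamma$ with high probability.*

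PROOF. Let $E_u$ be the error after layer $u$. Then $E_u=(1-f_u)E_{u-1}+\xi_u$, where $\xi_u$ is the error of that layer on its own input.

Consider first the layers with $\Lambda_um\le1/(2K)$. In these layers, the number of successful coins of records in $S\cap c$ is a sum of independent Bernoulli variables with mean at most one. The error after them therefore has second moment $O(1)$ and is $O(L)$ with high probability.

Only $O(\log K)$ further layers are used. By (3), Lemma 4.4 applies to each, conditional on the earlier layers. The triangle inequality and a union bound complete the proof. □

**LEMMA 5.2 (STABILITY).** *For $\Lambda_1\le\lambda\le1$ and $x\in S$,*
$$\mathbb E\,\big|A_\lambda(S)\setminus(A_\lambda(S-x)+x)\big|\le(j+\eta/2)\lambda .$$

PROOF. Put $y_u=jf_u+\varepsilon\rho_u$, and write $P$ for the output of layer $u$. Deleting one input record does not change the inclusion probability of any other. Among those other records, expected gains therefore equal expected losses. By Lemma 4.5, at most $2y_u$ of them change in expectation. Counting the deleted record too gives at most $3y_u$. Changing the input one record at a time yields
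$$\mathbb E\,|P(R)\,\triangle\,P(R')|\le3y_u\,|R\,\triangle\,R'|.$$

Let $D_u$ be the expected number of records other than $x$ on which the runs for $S$ and $S-x$ disagree after layer $u$. The inputs to layer $u$ differ only in the earlier disagreements and possibly in $x$. Since the layers are independent,
$$D_u\le D_{u-1}+y_u(2+3D_{u-1}).$$
Hence $2+3D_u\le(2+3D_{u-1})(1+3y_u)$. By (3), $\sum_{u<T}y_u\le4j\beta$, so $2+3D_u\le2e^{12j\beta}$ for $u<T$.

Inclusion probabilities again agree in the two runs, so the expected loss is half the final value of $D_u$. It is at most
$$e^{12j\beta}\sum_uy_u\le e^{12j\beta}\Big(\frac{j}{1-\beta}+\frac{2\varepsilon}{\beta}\Big)\lambda\le(j+\eta/2)\lambda.\qquad\square$$

### 5.2. The thinning algorithm

Let $\lambda(m)=1$ for $m\le K$, and $\lambda(m)=(K-\Gamma)/m$ for $m>K$. Our standing assumption gives $\Gamma\le K/2$, so $\lambda(m)\ge\Lambda_1$ for all $m\le|G|$.

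**Algorithm 2** Query-dependent thinning of point records.

*Input:* A query $S$. *Output:* $\mathrm{Vis}(S,c)$ for every cell $c$.

1. Order the records of $S$ by the value of $\lambda$ at which they enter $A_\lambda(S)$, breaking ties by identifier.
2. In a cell $c$ with $m=|S\cap c|$, show the first $K$ records of $A_{\lambda(m)}(S)\cap c$, or all of them if there are fewer.

Step 1 requires $O(h\log|G|)$ rounds of sorting the records of $S$.

PROOF OF THEOREM 3.5(a). We check the constraints, the error and the flicker.

— **Constraints.** Visibility holds by Step 2. Passing to a subcell cannot decrease $\lambda(m)$ or worsen a record's rank, so zoom consistency holds.

— **Error.** A cell with $m\le K$ has no error. Otherwise, say that $c$ *overflows* if $|A_{\lambda(m)}(S)\cap c|>K$. By Lemma 5.1 this has probability at most $K^{-10}$, and $|e_{S,c}(X)|\le K$ always. Without overflow, $e_{S,c}(X)$ is within $\Gamma$ of the quantity in Lemma 5.1. The error is therefore $\tilde O(\sqrt V)$.

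— **Flicker.** Let $m'=|(S-x)\cap c|$. If $m'\le K$, no matching record is lost. Otherwise put $\lambda=\lambda(m)$ and $\lambda'=\lambda(m')$, so that $\lambda\le\lambda'\le2K/m$.

If $c$ does not overflow for $S-x$, every lost record lies in $A_\lambda(S)\setminus A_\lambda(S-x)$. Lemma 5.2 bounds this contribution by $(j+\eta/2)K/m$.

If it does overflow, at most $K$ records are lost. None are lost unless a coin of $x$ succeeds in a layer used up to $\lambda'$, since otherwise the two runs coincide up to $\lambda'$. By (3), such a coin succeeds with probability at most $2K\lambda'/\beta$, independently of the run for $S-x$. This contribution is at most
$$K\cdot\frac{4K^2}{\beta m}\cdot K^{-10}\le\frac{\eta K}{2m}.$$
The flicker is thus at most $j+\eta=h-1+\eta$. □

## 6. THE LOWER BOUND

We use only the root cell. Fix a rule of flicker at most $\delta$ on a geoset of $n$ records. Write $\mathcal C(S)$ for the records visible at the root, and $e$ for the error there.

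Let $S$ be a uniformly random subset of $G$, independent of the seed. Let $\sigma_x=1$ if $x\in S$, and $\sigma_x=-1$ otherwise. For a function $F$ of the query, write $\partial_xF=F(S+x)-F(S-x)$. Finally, let
$$U_x=\mathcal C(S+x)\setminus\mathcal C(S-x).$$
Each record belongs to $S$ with probability $1/2$. The flicker and visibility bounds therefore give
$$\sum_x\mathbb E|U_x-x|\le2\delta K,\qquad \sum_x\mathbb E|U_x|\le2(1+\delta)K. \tag{4}$$

### 6.1. The cost of one scale

Adding $x$ raises the ideal count of a large block containing it by about $2K/n$. Usually it does not raise the visible count of the small block containing it. We show that, if the large blocks are accurate, the missing increase must occur in other small blocks. Read in reverse, that increase is flicker.

For a partition $\mathcal P$, let $\mathcal P(x)$ be the part containing $x$.

**LEMMA 6.1 (ONE SCALE).** *Let $0<\zeta\le1/10$ and $n\ge\max\{(1+\delta)K/\zeta,\ \zeta^{-3}\}$, and suppose $\mathbb E\,e(G)^2\le n$. Let $\mathcal P$ and $\mathcal Q$ be partitions of $G$, with $\mathcal P$ refining $\mathcal Q$. Suppose their parts have at most $M$ and at most $\zeta n$ records, respectively. Then*
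$$\sum_x\mathbb E\,\big|U_x\cap(\mathcal Q(x)\setminus\mathcal P(x))\big|\ \ge\ 2K(1-10\zeta)-4\Big(Mn\sum_{B\in\mathcal Q}\mathbb E\,e(B)^2\Big)^{1/2}.$$

PROOF. Let $\psi_x$ be the indicator that $\partial_x|\mathcal C(S)\cap\mathcal P(x)|\le0$. It does not depend on $\sigma_x$. By (4), $\sum_x\Pr[\psi_x=0]\le2\zeta n$.

Write $\tau(B)=\min(1,K/|S|)\,|S\cap B|$ for the ideal count. When $\psi_x=1$, any net increase of the visible count in $\mathcal Q(x)$ comes from outside $\mathcal P(x)$. Hence
$$\big|U_x\cap(\mathcal Q(x)\setminus\mathcal P(x))\big|\ \ge\ \psi_x\,\partial_x\tau(\mathcal Q(x))+\psi_x\,\partial_xe(\mathcal Q(x)). \tag{5}$$

— **The first term.** Put $s=|S-x|$ and $r=|(S-x)\cap\mathcal Q(x)|$. Then $\partial_x\tau(\mathcal Q(x))$ equals $1$ if $s<K$, and equals $K(s-r)/(s(s+1))$ otherwise. It is always nonnegative. When $|s-n/2|\le\zeta n$, it is at least $(2K/n)(1-7\zeta)$. By Chebyshev's inequality, that condition fails with probability at most $1/(4\zeta^2n)\le\zeta$. The first terms of (5) therefore have total expectation at least
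$$(2K/n)(1-7\zeta)(1-3\zeta)n\ge2K(1-10\zeta).$$

— **Total sensitivity.** Let $I_x=\mathbb E\,|\mathcal C(S+x)\,\triangle\,\mathcal C(S-x)|$. Then $I_x=2\mathbb E|U_x|-\mathbb E\,\partial_x|\mathcal C(S)|$. Since $\min(K,|S|)$ is increasing, $\partial_x|\mathcal C(S)|\ge\partial_xe(G)$. By Cauchy–Schwarz,
$$\sum_x\mathbb E\,\partial_xe(G)=2\,\mathbb E\Big[e(G)\sum_x\sigma_x\Big]\ge-2n.$$
Consequently $\sum_xI_x\le4\zeta n+2n\le3n$.

— **The second term.** Divide $G$ into at most $M$ classes $Z_k$, each containing at most one record from any part of $\mathcal P$. For $B\in\mathcal Q$, put
$$Y_{B,k}=\sum_{x\in B\cap Z_k}\sigma_x\psi_x .$$
Because $\psi_x$ does not depend on $\sigma_x$, the second terms of (5) have total expectation $2\sum_{B,k}\mathbb E[Y_{B,k}\,e(B)]$.

For $x\ne y$, conditioning on the seed and all other signs gives
$$\mathbb E[\sigma_x\sigma_y\psi_x\psi_y]=\tfrac14\,\mathbb E[\partial_y\psi_x\,\partial_x\psi_y]\le\tfrac14\Pr[\partial_y\psi_x\ne0].$$
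If $\partial_y\psi_x\neq0$, then toggling $y$ changes $\mathcal C(S)\cap\mathcal P(x)$ for at least one value of $\sigma_x$. The last expression is therefore at most half the probability that toggling $y$ changes $\mathcal C(S)\cap\mathcal P(x)$.

Within one class, the parts $\mathcal P(x)$ are disjoint. For fixed $y$, these bounds thus sum over $x$ to at most $I_y/2$. Adding the diagonal terms,
$$\sum_{B,k}\mathbb E\,Y_{B,k}^2\le n+\tfrac12\sum_yI_y\le4n.$$
By Cauchy–Schwarz, the total expectation of the second terms is at least $-2(4n)^{1/2}\big(M\sum_B\mathbb E\,e(B)^2\big)^{1/2}$. Summing (5) over $x$ proves the lemma. □

### 6.2. From windows to grids

**LEMMA 6.2.** *Suppose the window error is at most $\Delta$. Partition $G$ by a grid of cubes of side $\ell\le1$, with uniformly random rotation and shift. Then $\mathbb E\sum_Be(B)^2=O(\Delta^2/\ell)$.*

PROOF. We use two Fourier estimates for indicator functions.

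First, for any fixed convex body, the spherical average of its squared Fourier transform at frequency $|\omega|$ is $O((1+|\omega|)^{-d-1})$ [Brandolini et al. 2003]. By scaling, the rotational average for a cube $Q$ of side $\ell$ is $O(\ell^{d-1}(1+|\omega|)^{-d-1})$.

Second, the ball $D_r$ of radius $r$ has transform $(r/|\omega|)^{d/2}J_{d/2}(2\pi r|\omega|)$. The average of its square over $r\in[1/4,1/2]$ is continuous and positive in $\omega$. By the standard asymptotics of the Bessel function, it is $\Omega((1+|\omega|)^{-d-1})$.

Regard $e$ as a finite signed measure. Averaging $\sum_Be(B)^2$ over the shift gives $\ell^{-d}\int e(Q+z)^2\,dz$. Plancherel's identity and the two estimates now yield
$$\mathbb E\sum_Be(B)^2=O(1/\ell)\cdot\mathbb E\int e(D_r+z)^2\,dz,$$
with $r$ uniform in $[1/4,1/2]$. The integrand vanishes outside $[-1/2,3/2]^d$. On each of the $2^d$ unit cubes making up that set, the expected integral is at most $\Delta^2$. □

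### 6.3. Adding the scales

PROOF OF THEOREM 3.5(b). Let $\delta=h-\eta$, $\zeta=\eta/(20h)$ and $C_0=(1+\sqrt d)^d$. Let $n$ be the least power of $2^d$ that is at least $C_0(h+1)K/\zeta^3$. Take a spatial tree with $n$ finest cells, and put one record in each. A cube of side $\ell\ge n^{-1/d}$, in any position, contains at most $C_0\ell^dn$ records.

Consider a rule with flicker at most $\delta$ and error $\Delta$. Since $V\le K$, we may assume $\Delta^2\le K$. In particular, $\mathbb E\,e(G)^2\le n$.

For $1\le i\le h$, let $\ell_i$ be the largest power of $1/2$ with $C_0\ell_i^d\le\zeta/N_i$. Then $\ell_i\ge n^{-1/d}$. Let $\mathcal P_0$ be the partition into single records, and let $\mathcal P_1,\dots,\mathcal P_h$ be given by nested grids of sides $\ell_1,\dots,\ell_h$. For cell error, use the grids of the spatial tree. For window error, apply one common random rotation and shift to these grids.

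Parts of $\mathcal P_i$ have at most $n/N_i$ records, and also at most $\zeta n$. Put $E_i=\sum_{B\in\mathcal P_i}\mathbb E\,e(B)^2$. For cell error, $E_i\le\ell_i^{-d}\Delta^2$. For window error, Lemma 6.2 bounds its average over the grids by $O(\Delta^2/\ell_i)$. In either case the bound is $O(N_i^\kappa\Delta^2/\zeta)$.

Apply Lemma 6.1 to each pair $\mathcal P_{i-1},\mathcal P_i$. For fixed $x$, the sets $\mathcal P_i(x)\setminus\mathcal P_{i-1}(x)$ are disjoint and exclude $x$. Summing and using (4) gives
$$2(h-\eta)K\ \ge\ 2hK(1-10\zeta)-4n\sum_{i=1}^h\sqrt{E_i/N_{i-1}}.$$
Average over the grids using Jensen's inequality, and substitute $N_{i-1}=VN_i^\kappa$. Since $20h\zeta=\eta$, we obtain
$$\eta K=O\big(hn\Delta/\sqrt{\zeta V}\big).$$
As $n=O(hK/\zeta^3)$, it follows that $\Delta\ge(\eta/h)^{O(1)}\sqrt V$. □

## 7. CONCLUSIONS

For stateless thinning of point data, we determined the optimal error exponent at every fixed non-integer flicker, both for subcells and for randomly translated convex windows. Each level of stratification can be implemented for essentially one unit of flicker, and no stateless rule obtains its benefit more cheaply.

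Several questions remain. At a positive integer flicker, our bounds leave the exponent between the two adjacent values. Algorithm 2 may leave $\tilde O(\sqrt V)$ places unused, and its choice in a cell can depend on records outside that cell. We do not know whether both features can be removed at the same flicker. Our lower bound concerns single-record changes, so it does not constrain the net difference between two distant queries. Finally, the logarithmic factors in our analysis are large, and we have not evaluated the algorithms experimentally or extended them to polygons.
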